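\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{sp}

\title{Near-Optimal Linear Stochastic MPC at Nearly the Monte Carlo Rate for Disturbance Densities of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimization of the long-run quadratic cost of a linear system under conditional chance constraints and hard input constraints is considered, without assuming that the unconstrained LQ controller is admissible in steady state. The disturbances are i.i.d.\ and bounded, with a density of bounded variation, and a robust control invariant polytope is given. We construct a randomized predictive controller that is recursively feasible on the whole polytope. Its normalized average cost is within $\eps$ of that of the best causal controller that meets the constraints and keeps the state in the polytope. Given samplers for the density and its derivative, one input takes $O(\eps^{-1-\nu})$ samples and one-step quadratic programs, for every $\nu>0$ and in every dimension. For a fixed condition bound, the hidden constant is polynomial in one scale parameter. The condition bound is always finite, and it is shown to be independent of the dimension for two classes of plants. The closed loop approaches the optimal stationary response exponentially fast, up to a mean square error $O(\eps)$. The constants are large, and the result concerns complexity rather than real-time use.
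\end{abstract}

\section{Introduction}
Chance constraints are attractive because many plants perform best close to their limits. Lorenzen, Dabbene, Tempo and Allg\"ower~\cite{LDTA} formulate the task as follows: minimize the long-run average of a quadratic cost, subject to hard input constraints and to chance constraints conditioned on the current state. Following~\cite{Korda}, their Stochastic Model Predictive Control (SMPC) scheme obtains recursive feasibility from a constraint on the first step, and they analyze stability separately.

Their stability theorem and their sharpest cost bound assume that the unconstrained LQ controller is admissible near its minimal invariant set. The convergence results in~\cite{MC} likewise concern a terminal linear mode. In that situation the constraints only shape a transient. When they remain active, the optimal steady-state feedback is nonlinear and plans are revised indefinitely. The concluding section of~\cite{LDTA} proposes to account for such revisions by evaluating the expected cost online, and to combine the first step constraint with incomplete decision trees. Two difficulties stand in the way.

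The first is stability, since there is no terminal mode to converge to. Ergodicity of SMPC is studied through iterated function systems in~\cite{KMS}. Stochastic dissipativity gives practical stability and performance bounds in~\cite{Sch1,Sch2}. For problems without inequality constraints, the loss is exponentially small in the horizon~\cite{SNA}.

The second is the effort needed for an accuracy $\eps$. Bounds for dual dynamic programming contain the state dimension in the exponent of $1/\eps$~\cite{Lec}. For sampled trees and nested stochastic approximation~\cite{KMN,LZ} the exponent grows with the horizon, so even a logarithmic horizon gives only a quasi-polynomial bound. The general bound in~\cite{ZJ} is exponential in either the horizon or $\eps^{-2}$, and its accelerated variant requires smooth objectives. Random grids~\cite{Rust} have a dimension-free rate, but their constants involve the transition density relative to the uniform distribution on the state space, which is typically exponential in the dimension; see~\cite{Bray}. Polynomial bounds without this defect are known for discounted problems with finitely many actions~\cite{BJKK,Grill} or with entropy regularization~\cite{MRZ}. We know of no such bound for an undiscounted problem with continuous inputs and state constraints.

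The main contribution of this paper is a scheme that solves the problem of~\cite{LDTA} to any accuracy, for disturbance densities of bounded variation and relative to a given invariant polytope. It satisfies the constraints exactly and needs $O(\eps^{-1-\nu})$ elementary steps per input, for every $\nu>0$. This exponent depends on neither the dimension nor the time constants of the plant, and sampling methods cannot have an exponent below one. The constant is governed by a condition bound $\kappa$ and is polynomial in the scale of the problem when $\kappa$ is fixed. For stable, fully actuated networks with saturation and chance constraints at every node (Section~\ref{sec:ex}), the effort is therefore polynomial in both the dimension and $1/\eps$. We also prove a stability theorem that does not require the LQ controller to be admissible.

The separation made in~\cite{LDTA} is essential. Because of the first step constraint, arbitrarily crude estimates still give feasible inputs, so crude controllers can be simulated inside accurate ones. The other borrowed ideas are multilevel Monte Carlo~\cite{Giles} and its nested forms~\cite{BJKK,SW,SHK}, weak derivatives~\cite{Pflug}, and the value-loss argument of stochastic turnpike theory~\cite{BM}. The recursion from accuracy $\eps$ to $\sqrt\eps$ reflects the Newton character of policy iteration~\cite{PB}, and it was used for regularized problems with finitely many actions in~\cite{Grill}. Here the disturbance supplies the smoothness, and convexity supplies both the forgetting and the variance reduction.

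Section~\ref{sec:setup} states the problem and Section~\ref{sec:alg} develops the algorithm. Performance, stability and effort are analyzed in Section~\ref{sec:prop}. Section~\ref{sec:ex} bounds $\kappa$ for large systems, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
$\|\cdot\|$ is the Euclidean or induced norm, $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$, $\spn\phi=\sup\phi-\inf\phi$, and $\N=\{0,1,\dots\}$. Polytopes are compact. The letter $c$ denotes absolute positive constants that may change from line to line, and $X\lesssim Y$ means $X\le\kappa^cY$.

\section{Problem Setup}\label{sec:setup}
This section describes the control problem and the quantities that measure its difficulty.

\subsection{Plant, Constraints, and Cost}
The state $x_k\in\R^n$ and input $u_k\in\R^m$ obey
\begin{equation}
x_{k+1}=z_k+w_k,\qquad z_k=Ax_k+Bu_k .
\end{equation}

\begin{ass}[Disturbance]\label{as:w}
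The $w_k$ are independent copies of a random vector $w$ with compact support $\W$ and a Lebesgue density of bounded variation on $\R^n$.
\end{ass}

Uniform and truncated Gaussian densities on boxes or balls qualify. The distributional gradient of the density is a finite vector measure on $\W$. Sampling from it and integrating by parts gives a random pair $(\tilde w,s)\in\W\times\R^n$ and a constant $\Lambda$ with
\begin{equation}\label{eq:ibp}
\|s\|\le\Lambda,\qquad \E\nabla\phi(w)=\E[s\,\phi(\tilde w)]
\end{equation}
for all Lipschitz $\phi$. We fix any such pair. For example, if $w$ is uniform on $[-1,1]^n$, replace a uniformly chosen coordinate $i$ by a random sign $\pm1$ and put $s=\pm ne_i$. Taking $\phi=1$ shows $\E s=0$. Integrating \eqref{eq:ibp} along a segment gives
\begin{equation}\label{eq:tv}
|\E\phi(z+w)-\E\phi(z'+w)|\le\tfrac{\Lambda}{2}\|z-z'\|\spn\phi ,
\end{equation}
first for bounded Lipschitz $\phi$ and then, by approximation, for bounded measurable $\phi$.

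Controllers are causal and may be randomized. Let $\mathcal F_k$ contain everything known at time $k$, including $u_k$. For a polytope $\U$ and levels $\beta_j\in(0,1)$, the constraints are
\begin{equation}\label{eq:con}
\PP\{[H]_jx_{k+1}\le[h]_j\mid\mathcal F_k\}\ge1-\beta_j\ \ \forall j,\qquad u_k\in\U .
\end{equation}
By the tower property they imply the multi-step constraints of~\cite{LDTA}. As in~\cite[Prop.~1]{LDTA}, the chance constraints are equivalent to $Hz_k\le\eta$, where $[h]_j-[\eta]_j$ is the smallest $(1-\beta_j)$-quantile of $[H]_jw$.

\begin{ass}[First Step Constraint]\label{as:x}
A nonempty polytope $\X$ is given such that, with
\begin{align*}
\Z&=\{z\mid Hz\le\eta,\ z+\W\subseteq\X\},\\
\U(x)&=\{u\in\U\mid Ax+Bu\in\Z\},
\end{align*}
the set $\U(x)$ is nonempty for every $x\in\X$.
\end{ass}

The invariant polytope computed in~\cite{LDTA} has this property. Let $\D=\{(x,u)\mid x\in\X,\ u\in\U(x)\}$. A controller is \emph{admissible} if $(x_k,u_k)\in\D$ almost surely for all $k$. Equivalently, it satisfies \eqref{eq:con} and keeps the state in $\X$. The last requirement is no restriction if $\X$ contains every state from which \eqref{eq:con} can be met forever.

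After a change of coordinates, a stage cost with weights $Q,R\succ0$ becomes $\ell(x,u)=\frac12\|x\|^2+\frac12\|u\|^2$. All constants refer to these coordinates. The objective is
\[
J=\limsup_{N\to\infty}\frac1N\,\E\sum_{k<N}\ell(x_k,u_k),
\]
and $J^*$ is its infimum over admissible controllers. Put
\[
D=\max_{(x,u)\in\D}\|(x,u)\|,\qquad \Theta=2+\Lambda D .
\]
On $\D$, the cost $\ell$ is $D$-Lipschitz and at most $D^2/2$. Both $\X$ and $\Z$ have diameter at most $2D$.

\subsection{Cost-to-Go and Condition Bound}
Let $\Pi(x,v)$ be the projection of $v$ onto $\U(x)$. It solves a strictly convex parametric quadratic program, so it is continuous and piecewise affine~\cite{Bemp}. Choose $\kappa_0\ge2$ such that, for $x,x'\in\X$ and all $v$,
\begin{equation}\label{eq:k0}
\|[A\ B]\|\le\kappa_0,\quad \|\Pi(x,v)-\Pi(x',v)\|\le\kappa_0\|x-x'\| .
\end{equation}
For $V:\X\to\R$ write $\bar V(z)=\E V(z+w)$ on $\Z$, and
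\[
(\mathcal TV)(x)=\min_{u\in\U(x)}\ \ell(x,u)+\bar V(Ax+Bu).
\]
The operator $\mathcal T$ preserves convexity. Comparing a minimizer $u$ at $x$ with $\Pi(x',u)$ at $x'$ shows that
\begin{equation}\label{eq:lip}
\operatorname{Lip}(\mathcal TV)\le2\kappa_0\bigl(D+\kappa_0\operatorname{Lip}(\bar V)\bigr).
\end{equation}
It is convenient to allow real horizons. Set $V_\theta=\theta\,\mathcal T0$ for $\theta\in[0,1]$, and $V_{t+1}=\mathcal TV_t$ for real $t\ge0$. Each $V_t$ is convex and Lipschitz, so
\[
g_t(z)=\E\nabla V_t(z+w)
\]
is well defined and is a subgradient of $\bar V_t$ at $z\in\Z$.

\begin{defn}[Condition Bound]
A number $\kappa\ge\kappa_0$ is a condition bound if $g_t$ is $\kappa$-Lipschitz on $\Z$ for all $t\ge0$.
\end{defn}

The functions $V_t$ may have kinks. Only their averages are required to be smooth, and this is automatic.

\begin{prop}[Finite Condition Bound]\label{pr:kappa}
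Let Assumptions~\ref{as:w} and~\ref{as:x} hold. Choose $r>0$ such that the ball of radius $r$ around $w$ lies in $\operatorname{conv}\W$ with probability at least $1/2$. Then $\kappa=\kappa_0^2\Theta^2(1+2D/r)$ is a condition bound.
\end{prop}
\begin{proof}
Such an $r$ exists because the boundary of $\operatorname{conv}\W$ is a null set. Put $\chi=r/(r+2D)$, let $x_{\min}$ minimize $V_t$, and let $x=z+w$ with $z\in\Z$. With probability at least $1/2$, the point $y=x+\frac r{2D}(x-x_{\min})$ lies in $\X$. Since $x=(1-\chi)y+\chi x_{\min}$, convexity gives
\[
\min V_t\le\bar V_t(z)\le\max V_t-\tfrac\chi2\spn V_t .
\]
Hence $\spn V_{t+1}\le D^2/2+(1-\chi/2)\spn V_t$, and $\spn V_t\le D^2/\chi$ for all $t$. By \eqref{eq:tv} and \eqref{eq:lip}, $\operatorname{Lip}(V_t)\le2\kappa_0D+\kappa_0^2\Lambda D^2/\chi$. Applying \eqref{eq:tv} to $e^\top\nabla V_t$ for unit vectors $e$ gives $\operatorname{Lip}(g_t)\le\Lambda\operatorname{Lip}(V_t)\le\kappa_0^2\Theta^2/\chi$.
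\end{proof}

From now on $\kappa$ is any known condition bound, and $G=\kappa^6D$. Define
\begin{align*}
q_t(x,u)&=\ell(x,u)+\bar V_t(Ax+Bu),\\
\pi_t(x)&=\arg\min_{u\in\U(x)}q_t(x,u),\\
a_t(x,u)&=q_t(x,u)-q_t(x,\pi_t(x)),\\
\mathcal B_t(z,z')&=\bar V_t(z)-\bar V_t(z')-g_t(z')^\top(z-z').
\end{align*}
Being a continuous selection of subgradients, $g_t$ gives the derivative of $\bar V_t$ along every segment in $\Z$. Therefore
\begin{equation}\label{eq:breg}
0\le\mathcal B_t(z,z')\le\tfrac\kappa2\|z-z'\|^2 .
\end{equation}
Lemma~\ref{le:limit}, whose proof does not use Section~\ref{sec:alg}, provides a limit $V_\infty$ with the same properties. The notation above is also used for $t=\infty$.

\begin{defn}[Accurate Law]
A randomized state feedback is $\eps$-accurate if, for every $x\in\X$, it returns $u\in\U(x)$ with $\E\,a_\infty(x,u)\le\eps D^2$.
\end{defn}

Effort is counted in \emph{steps}, in exact arithmetic. A step is one draw of $w$ or $(\tilde w,s)$, or one evaluation of $\Pi$ with its Lagrange multipliers, together with a bounded number of matrix-vector products. Every call of a routine uses fresh randomness.

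\section{Expected Cost Evaluation and Stochastic MPC Algorithm}\label{sec:alg}
The future enters the optimal input only through the \emph{costate}
\[
p_t(x)=g_t\bigl(Ax+B\pi_t(x)\bigr).
\]
We first show how to use an estimate of it and how to obtain one from estimates of $g_t$. Two gradient estimators are then defined, followed by the resulting algorithm.

For $\delta\in(0,1]$, a \emph{$\delta$-estimate} of a vector $y$ is a random vector $\hat y$ with $\|\hat y-y\|_{L^2}\le\delta G$. An \emph{oracle for $g_t$} returns a $\delta$-estimate of $g_t(z)$ for any requested $z\in\Z$ and $\delta$.

\subsection{The One-Step Program}
Write $\U(x)=\{u\mid C_xx+C_uu\le c_0\}$. Let $\omega(x,v)$ be $C_x^\top$ times any Lagrange multiplier of $\min_{u\in\U(x)}\frac12\|u-v\|^2$, and put
\[
S(x,p)=x+A^\top p+\omega(x,-B^\top p).
\]

\begin{prop}[Use of the Costate]\label{pr:use}
Let $t\in\N\cup\{\infty\}$.
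\begin{enumerate}
\item[(a)] For all $x\in\X$ and $\hat p\in\R^n$, the input $\hat u=\Pi(x,-B^\top\hat p)$ satisfies $a_t(x,\hat u)\le\kappa^5\|\hat p-p_t(x)\|^2$.
\item[(b)] For almost every $x\in\X$, $\nabla(\mathcal TV_t)(x)=S(x,p_t(x))$ and $S(x,\cdot)$ is $\kappa^3$-Lipschitz.
\end{enumerate}
\end{prop}
\begin{proof}
Let $u=\pi_t(x)$, $z=Ax+Bu$ and $p=p_t(x)$. First-order optimality reads $u=\Pi(x,-B^\top p)$, so $\|\hat u-u\|\le\kappa\|\hat p-p\|$. With $\hat z=Ax+B\hat u$,
\[
a_t(x,\hat u)=\tfrac12\|\hat u\|^2-\tfrac12\|u\|^2+p^\top B(\hat u-u)+\mathcal B_t(\hat z,z).
\]
Since $\hat u$ minimizes $\frac12\|v\|^2+\hat p^\top Bv$ over $\U(x)$, the first three terms sum to at most $(p-\hat p)^\top B(\hat u-u)$. By \eqref{eq:breg} the total is at most $(\kappa^2+\kappa^5/2)\|\hat p-p\|^2$, which gives (a).

For (b), let $\varphi(x,v)=\frac12\operatorname{dist}(v,\U(x))^2$. It is convex in $x$, with subgradient $\omega(x,v)$. Replacing $\bar V_t$ by its tangent at $z$ shows that, for a suitable constant,
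\[
(\mathcal TV_t)(x')\ge\tfrac12\|x'\|^2+p^\top Ax'+\varphi(x',-B^\top p)+\text{const},
\]
with equality at $x'=x$. Thus $S(x,p)$ is a subgradient of $\mathcal TV_t$ at $x$, and is its gradient almost everywhere.

Since $\nabla_v\varphi=v-\Pi(x,v)$, the difference $\varphi(\cdot,v)-\varphi(\cdot,v'')$ is $\kappa\|v-v''\|$-Lipschitz by \eqref{eq:k0}. Almost every $x$ is an interior point at which $\varphi(\cdot,v'')$ is differentiable for all rational $v''$. At such a point,
\[
\|\omega(x,v)-\nabla_x\varphi(x,v'')\|\le\kappa\|v-v''\|\quad\text{for all }v.
\]
Applying this to $v$ and $v'$ and letting $v''\to v'$ shows that $\omega(x,\cdot)$ is $\kappa$-Lipschitz. Hence $S(x,\cdot)$ has Lipschitz constant at most $\kappa+\kappa^2\le\kappa^3$.
\end{proof}

\subsection{Estimating the Costate}
Given an oracle for $g_t$, the routine $\mathrm{Costate}(x,\delta)$ runs a projected gradient method with increasing accuracy. Put
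\[
\gamma=\kappa^{-8},\qquad\sigma=1-\gamma/4,\qquad\delta_l=\sigma^l/(4\kappa).
\]
Start from $u^0=\Pi(x,0)$. Obtain a $\delta_l$-estimate $\hat g^l$ of $g_t(Ax+Bu^l)$ and set
\[
u^{l+1}=\Pi\bigl(x,\,u^l-\gamma(u^l+B^\top\hat g^l)\bigr).
\]
Return $\hat g^{l^*}$, where $l^*$ is the first index with $\kappa^3\sigma^{l^*}\le\delta$.

\begin{prop}[Costate Estimate]\label{pr:costate}
For every $x\in\X$, the output is a $\delta$-estimate of $p_t(x)$. Moreover,
\begin{equation}\label{eq:calls}
\delta_{l^*}\ge\kappa^{-7}\delta,\quad l^*\lesssim\ln(2/\delta),\quad\sum_{l\le l^*}\delta_l^{-3}\lesssim\delta^{-3}.
\end{equation}
\end{prop}
\begin{proof}
The map $u\mapsto u+B^\top g_t(Ax+Bu)$ is $1$-strongly monotone and $\kappa^4$-Lipschitz on $\U(x)$. The exact iteration therefore contracts toward $\pi_t(x)$ by the factor $(1-2\gamma+\gamma^2\kappa^8)^{1/2}\le1-\gamma/2$. For $e_l=\|u^l-\pi_t(x)\|_{L^2}$ this gives
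\[
e_{l+1}\le(1-\tfrac\gamma2)e_l+\tfrac\gamma4\sigma^lG,\qquad e_0\le2D\le G .
\]
Hence $e_l\le\sigma^lG$ and $\|\hat g^l-p_t(x)\|_{L^2}\le\delta_lG+\kappa^2e_l\le\kappa^3\sigma^lG$. The bounds \eqref{eq:calls} follow from $\sigma^{l^*}\ge\delta/(2\kappa^3)$ and $1-\sigma=\kappa^{-8}/4$.
\end{proof}

\subsection{Gradients from an Incomplete Tree}
The routine $\mathrm{Tree}_0$ returns $g_0=0$. Given $\mathrm{Tree}_t$, define $Y_0(x)=0$ and, for $i\ge1$,
\[
Y_i(x)=S\bigl(x,\mathrm{Costate}(x,\kappa^{-3}2^{-i})\bigr),
\]
where $\mathrm{Costate}$ uses $\mathrm{Tree}_t$ as its oracle. Put $I=\lceil\log_2(2/\delta)\rceil$ and $N_i=27\cdot6^{I-i}$. With independent draws $w^{i,r}$, set
\begin{equation}\label{eq:tree}
\mathrm{Tree}_{t+1}(z,\delta)=\sum_{i=1}^I\frac1{N_i}\sum_{r=1}^{N_i}(Y_i-Y_{i-1})(z+w^{i,r}).
\end{equation}
Only $27$ branches are explored at the highest accuracy. The many others carry much smaller subtrees.

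\subsection{Gradients from Simulated Closed Loops}
The second estimator simulates cruder controllers. Put
\[
\eps_0=(24\kappa^3\Theta^2)^{-1},\qquad T_0=1+\lceil\kappa\ln(8\kappa^{12}\Theta^2)\rceil .
\]
For a requested accuracy $\delta$, choose
\begin{equation}\label{eq:par}
\begin{gathered}
T=T_0\lceil\log_2(8\Theta/\delta)\rceil,\qquad I=\lceil\log_2(T/(\eps_0\delta))\rceil,\\
N_i=\lceil16(I+1)\Theta^2T^22^{-i}\delta^{-2}\rceil .
\end{gathered}
\end{equation}
Suppose that $2^{-i}$-accurate laws $\mu_i$ are available for $i=0,\dots,I$. A \emph{sample of level $i$} is obtained as follows. Draw $(\tilde w,s)$ and one disturbance sequence of length $T$. Simulate $\mu_i$ and $\mu_{i-1}$ from the initial state $z+\tilde w$, both with this sequence. With $R_i$ and $R_{i-1}$ the accumulated costs, and $R_{-1}=0$, the sample is $s\,(R_i-R_{i-1})$.

The routine $\mathrm{Sim}(z,\delta)$ averages $N_i$ independent samples of level $i$ and adds the $I+1$ averages.

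\subsection{Resulting Algorithm}
\emph{Offline:} Determine $\eta$, $\X$, $\Z$ and a condition bound $\kappa$.

\emph{Online:} At each time $k$, compute an estimate $\hat p$ of the costate at $x_k$ and apply
\begin{equation}\label{eq:qp}
u_k=\arg\min_{u\in\U(x_k)}\ \tfrac12\|u\|^2+\hat p^\top Bu .
\end{equation}
There are two ways to compute $\hat p$.
\begin{enumerate}
\item The \emph{tree law} with parameter $\eps$ runs $\mathrm{Costate}$ with accuracy $(\eps/(2\kappa^{17}))^{1/2}$ and the oracle $\mathrm{Tree}_t$, where $t=\lceil2\kappa\ln(2\kappa^{11}/\eps)\rceil$.
\item The \emph{nested laws} $\mu_j$, $j\in\N$, are defined recursively. Evaluate \eqref{eq:par} at $\delta=\kappa^{-16}2^{-j/2}$. If $I>2j/3$, then $\mu_j$ is the tree law with parameter $2^{-j}$. Otherwise $\mu_j$ runs $\mathrm{Costate}$ with accuracy $\kappa^7\delta$ and answers every oracle call by $\mathrm{Sim}(\cdot,\delta)$, built from $\mu_0,\dots,\mu_I$. The nested law with parameter $\eps$ is $\mu_j$ with $j=\lceil\log_2(1/\eps)\rceil$.
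\end{enumerate}

\section{Properties of the Scheme}\label{sec:prop}
We state the main result first. Its proof occupies the next three subsections.

\begin{thm}[Main Result]\label{th:main}
Let Assumptions~\ref{as:w} and~\ref{as:x} hold, let $\kappa$ be a condition bound, and let $\eps\in(0,1]$. For every $x_0\in\X$, the tree law and the nested law have the following properties.
\begin{enumerate}
\item[(a)] Program \eqref{eq:qp} is feasible at all times, for all disturbances in $\W$ and all outcomes of the sampling, and \eqref{eq:con} holds.
\item[(b)] Both laws are $\eps$-accurate, and $J\le J^*+\eps D^2$. Over any $N$ steps, their expected cost exceeds that of any admissible controller by at most $(N\eps+2\kappa^6)D^2$.
\item[(c)] The tree law draws only $w$, and computes one input in at most
\[
(\kappa/\eps)^{c\kappa\ln\kappa}\quad\text{steps.}
\]
\item[(d)] For every $\nu>0$, the nested law computes one input in at most
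\[
(\kappa\Theta)^{c\kappa\ln\kappa+c_\nu}\;\eps^{-1-\nu}\quad\text{steps.}
\]
\end{enumerate}
Here $c$ is an absolute constant and $c_\nu$ depends only on $\nu$.
\end{thm}

\subsection{Average Performance}
The divergence $\mathcal B_t$ serves as an incremental Lyapunov function.

\begin{lem}[Dissipation]\label{le:diss}
Let $(x,u)\in\D$, $x'\in\X$ and $u'=\pi_t(x')$. Put $z=Ax+Bu$, $z'=Ax'+Bu'$ and $\Delta=(x-x',u-u')$. For every subgradient $y$ of $V_{t+1}$ at $x'$,
\begin{multline}\label{eq:diss}
\tfrac12\|\Delta\|^2+\mathcal B_t(z,z')\le a_t(x,u)\\
+V_{t+1}(x)-V_{t+1}(x')-y^\top(x-x').
\end{multline}
\end{lem}
\begin{proof}
The pair $(x',u')$ minimizes $q_t(x,u)-y^\top x$ over the convex set $\D$. Differentiating toward $(x,u)$ gives
\[
(x',u')^\top\Delta+g_t(z')^\top(z-z')\ge y^\top(x-x').
\]
The left side equals $q_t(x,u)-q_t(x',u')-\frac12\|\Delta\|^2-\mathcal B_t(z,z')$. Now substitute $q_t(x,u)=a_t(x,u)+V_{t+1}(x)$ and $q_t(x',u')=V_{t+1}(x')$.
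\end{proof}

Consider two admissible trajectories driven by the same disturbances. Let the primed one be optimal for a horizon $\tau$, that is, $u'_k=\pi_{\tau-1-k}(x'_k)$. Put
\begin{gather*}
d_k=\tfrac12\E\|\Delta_k\|^2,\qquad b_k=\E\,\mathcal B_{\tau-1-k}(z_k,z'_k),\\
\alpha_k=\E\,a_{\tau-1-k}(x_k,u_k).
\end{gather*}
Suppose that $x_k=z_{k-1}+w_{k-1}$ and $x'_k=z'_{k-1}+w_{k-1}$. With $y=\nabla V_{\tau-k}(x'_k)$, the second line of \eqref{eq:diss} has expectation $b_{k-1}$. Also $d_k\ge b_{k-1}/\kappa$ by \eqref{eq:breg}, because $x_k-x'_k=z_{k-1}-z'_{k-1}$. Hence
\begin{equation}\label{eq:rec}
d_k+b_k\le b_{k-1}+\alpha_k,\qquad b_k\le(1-\tfrac1\kappa)b_{k-1}+\alpha_k .
\end{equation}

\begin{lem}[Infinite Horizon]\label{le:limit}
The functions $V_t$, $t\in\N$, are $G$-Lipschitz and converge uniformly, up to additive constants, to a convex function $V_\infty$. The map $g_\infty$ is $\kappa$-Lipschitz, $\mathcal TV_\infty=V_\infty+J^*$, and for integers $t\ge1$
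\begin{equation}\label{eq:hor}
\spn(\bar V_\infty-\bar V_t)\le\kappa^{11}e^{-t/(2\kappa)}D^2 .
\end{equation}
Every admissible controller satisfies
\begin{multline}\label{eq:id}
\E\sum_{k<N}\ell(x_k,u_k)=NJ^*+V_\infty(x_0)-\E V_\infty(x_N)\\
+\sum_{k<N}\E\,a_\infty(x_k,u_k).
\end{multline}
\end{lem}
\begin{proof}
Start two optimal trajectories at $x_0=z+w_{-1}$ and $x'_0=z'+w_{-1}$. Then $\alpha_k=0$ and $b_{-1}\le\frac\kappa2\|z-z'\|^2$. With $\rho=1-1/(2\kappa)$, \eqref{eq:rec} gives
\begin{equation}\label{eq:inc}
\E\|\Delta_k\|\le\sqrt\kappa\,\rho^k\|z-z'\| .
\end{equation}
Summing the differences of the stage costs shows $\operatorname{Lip}(\bar V_t)\le2\kappa^{3/2}D$ for $t\in\N$. By \eqref{eq:lip}, $\operatorname{Lip}(V_t)\le(2\kappa+4\kappa^{7/2})D\le G$.

For an integer $t\ge1$ and $\theta\in[0,1]$, $\bar V_{t+\theta}(z)$ is the value of the $t$-stage problem with terminal cost $\theta V_1(x_t)$. It is a minimum of affine functions of $\theta$ with bounded slopes. For almost every $\theta$, its derivative is therefore $\E V_1(x_t)$ along the optimal trajectory. By \eqref{eq:inc}, the derivatives at $z$ and $z'$ differ by at most $G\kappa\,\E\|\Delta_{t-1}\|\le2\kappa^{15/2}\rho^{t-1}D^2$. Integration over $\theta$ yields
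\[
\spn(\bar V_{t+1}-\bar V_t)\le2\kappa^{15/2}\rho^{t-1}D^2 .
\]
The tail sum from $t$ on is at most $\frac{16}3\kappa^{17/2}\rho^tD^2\le\kappa^{11}\rho^tD^2$. Since $\spn(\mathcal TV-\mathcal TV')\le\spn(\bar V-\bar V')$, the $V_t$ converge up to constants. The limit satisfies \eqref{eq:hor}, and $\mathcal TV_\infty-V_\infty$ is constant.

Telescoping gives \eqref{eq:id} with this constant in place of $J^*$. As $a_\infty\ge0$, with equality under $\pi_\infty$, the constant is $J^*$. Finally, gradients of convergent convex functions converge almost everywhere~\cite[Thm.~24.5]{Rock}. They are bounded by $G$, so $g_t\to g_\infty$ pointwise and $g_\infty$ is $\kappa$-Lipschitz.
\end{proof}

Lemma~\ref{le:diss} and \eqref{eq:rec} thus hold for the infinite horizon too. At $k=0$ we may use a subgradient of norm at most $G$, which exists at every point of $\X$. For arbitrary initial states this gives
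\begin{equation}\label{eq:init}
d_0+b_0\le\alpha_0+2G\,\E\|x_0-x'_0\| .
\end{equation}

\subsection{Stability}
With persistently active constraints, the role of the terminal mode is taken by a stationary process. Extend the disturbance sequence to negative times.

\begin{thm}[Stability]\label{th:stab}
Let Assumptions~\ref{as:w} and~\ref{as:x} hold and let $\kappa$ be a condition bound.
\begin{enumerate}
\item[(a)] The closed loop under $\pi_\infty$ has an almost surely unique solution $(\xi_k)$ in $\X$ that is defined for all integers $k$ and depends only on past disturbances. It is stationary.
\item[(b)] Under any $\eps$-accurate law and for every $x_0\in\X$,
\[
\E\|(x_k-\xi_k,\,u_k-\pi_\infty(\xi_k))\|^2\le(\kappa^{10}e^{-k/\kappa}+3\kappa\eps)D^2 .
\]
\item[(c)] If also $\eps\le\eps_0$, then $\spn_{x_0}\E\phi(x_{T_0})\le\frac12\spn\phi$ for all bounded measurable $\phi$. In particular, the closed loop converges geometrically in total variation to a unique invariant distribution.
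\item[(d)] If an $\eps_k$-accurate law is used at time $k$ and $\sum_k\eps_k<\infty$, then $J=J^*$ and $x_k-\xi_k\to0$ almost surely.
\end{enumerate}
\end{thm}
\begin{proof}
Compare an $\eps$-accurate trajectory with any trajectory of $\pi_\infty$. By \eqref{eq:rec} and \eqref{eq:init}, $b_k\le4GD(1-1/\kappa)^k+\kappa\eps D^2$. Consequently
\begin{equation}\label{eq:dk}
2d_k\le16GD\,e^{-k/\kappa}+2(\kappa+1)\eps D^2 ,
\end{equation}
which is at most the bound in (b).

Take $\eps=0$ and start trajectories of $\pi_\infty$ from a fixed point at times $-N$. By \eqref{eq:dk}, their values at time $k$ have summable $L^2$ increments in $N$. They converge almost surely to a time-invariant function $\xi_k$ of the past disturbances. By \eqref{eq:init}, $\|\pi_\infty(x)-\pi_\infty(x')\|^2\le4G\|x-x'\|$, so $\pi_\infty$ is continuous and $\xi$ is a solution. Applying \eqref{eq:dk} from the remote past gives uniqueness. This proves (a), and (b) is \eqref{eq:dk} with $x'=\xi$.

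For (c), take $k=T_0-1$ in (b). Then $\|\Delta_k\|_{L^2}\le D/(2\kappa\Theta)$, so $\E\|z_k-z'_k\|\le1/(2\Lambda)$. By \eqref{eq:tv}, $|\E\phi(x_{T_0})-\E\phi(\xi_{T_0})|\le\frac14\spn\phi$ for every $x_0$. The $T_0$-step kernel is therefore a contraction in total variation.

For (d), summing \eqref{eq:rec} and \eqref{eq:init} gives $\sum_kd_k\le4GD+D^2\sum_k\eps_k$. Hence $\sum_k\|\Delta_k\|^2$ is almost surely finite. The value of $J$ follows from \eqref{eq:id}.
\end{proof}

\begin{rem}
Suppose that $\E w=0$ and that the stationary response of the LQ controller is admissible. It then has the least possible average cost, so by \eqref{eq:id} it follows $\pi_\infty$ and equals $\xi$. This is the regime of~\cite[Thm.~2]{LDTA}.
\end{rem}

\subsection{Online Effort}
\begin{lem}[Tree Estimator]\label{le:tree}
There is $K\lesssim1$ such that, for every $t\in\N$, $\mathrm{Tree}_t$ is an oracle for $g_t$ that takes at most $K^t\delta^{-3}$ steps.
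\end{lem}
\begin{proof}
The case $t=0$ is clear. Assume the claim for $t$. By Propositions~\ref{pr:use}(b) and~\ref{pr:costate}, $Y_i(x)$ is a $2^{-i}$-estimate of $\nabla V_{t+1}(x)$ for almost every $x$. For $i=0$ this holds by Lemma~\ref{le:limit}. The exceptional set is irrelevant because $z+w$ has a density.

The expectation of \eqref{eq:tree} telescopes to $\E Y_I(z+w)$, so its bias is at most $2^{-I}G$. Since $\|Y_i-Y_{i-1}\|_{L^2}\le3\cdot2^{-i}G$, its variance is at most
\[
\sum_{i=1}^I\frac{9\cdot4^{-i}G^2}{27\cdot6^{I-i}}\le4^{-I}G^2 .
\]
The mean square error is thus at most $\delta^2G^2$.

By \eqref{eq:calls}, one evaluation of $Y_i$ takes $\lesssim K^t8^i$ steps. Furthermore $\sum_iN_i8^i\le108\cdot8^I\le108\,(4/\delta)^3$. The total is at most $\kappa^cK^t\delta^{-3}$, with $c$ independent of $t$ and of $K\ge1$. Take $K=\kappa^c$.
\end{proof}

Each stage thus multiplies the effort by a constant, and not by a power of $1/\delta$. The next lemma uses that the bias of a simulated cost is proportional to the loss of the simulated law, which is quadratic in its costate error.

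\begin{lem}[Simulation Estimator]\label{le:sim}
If $\mu_i$ is $2^{-i}$-accurate for $i\le I$, then $\mathrm{Sim}(z,\delta)$ is a $\delta$-estimate of $g_\infty(z)$ for every $z\in\Z$.
\end{lem}
\begin{proof}
Let $\psi(x)$ be the expected $T$-step cost of $\mu_I$ from $x$. The mean of the estimator telescopes to $\E[s\,\psi(z+\tilde w)]$. Applying \eqref{eq:ibp} to a Lipschitz extension of $V_\infty$ gives $g_\infty(z)=\E[s\,V_\infty(z+\tilde w)]$. Since $2^{-I}\le\eps_0$ and $\spn V_\infty\le2GD$, identity \eqref{eq:id} and Theorem~\ref{th:stab}(c) yield
\[
\spn(\psi-V_\infty)\le2^{-T/T_0}\,2GD+T2^{-I}D^2 .
\]
This bound holds on all of $\X$, so $\tilde w$ need not have a density. As $\E s=0$, the bias is at most $\Lambda\spn(\psi-V_\infty)$. By \eqref{eq:par}, this is at most $\delta G/2$.

For the variance, condition on $(\tilde w,s)$. Let $R_*$ be the cost of $\pi_\infty$ for the same initial state and disturbances. Summing \eqref{eq:rec} and \eqref{eq:init} gives $\sum_{k<T}d_k\le T2^{-i}D^2$. Therefore
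\[
\E(R_i-R_*)^2\le D^2T\sum_{k<T}2d_k\le2T^2D^42^{-i}.
\]
It follows that $\E(R_i-R_{i-1})^2\le12T^2D^42^{-i}$. This also holds for $i=0$, because $R_0\le TD^2/2$. A sample of level $i$ thus has second moment at most $12\Theta^2T^2G^22^{-i}$. By the choice of $N_i$, the total variance is at most $\frac34\delta^2G^2$. Adding the squared bias proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Whatever $\hat p$ is, \eqref{eq:qp} returns an element of $\U(x_k)$. Hence \eqref{eq:con} holds and $x_{k+1}\in\X$, where \eqref{eq:qp} is feasible again. The same applies to every state visited inside the routines.

(b) By Proposition~\ref{pr:use}(a), a $\delta$-estimate of $p_t(x)$ gives $\E\,a_t(x,u)\le\kappa^{17}\delta^2D^2$. For the tree law this is $\eps D^2/2$, by Lemma~\ref{le:tree} and Proposition~\ref{pr:costate}. Moreover $a_\infty\le a_t+\spn(\bar V_\infty-\bar V_t)$, and the last term is at most $\eps D^2/2$ by \eqref{eq:hor}. So the tree law is $\eps$-accurate.

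For $\mu_j$ we use induction on $j$. If it uses simulation, then $1\le I\le2j/3<j$, so Lemma~\ref{le:sim} applies. By \eqref{eq:calls}, the accuracy $\delta$ suffices for every oracle call. Hence $\E\,a_\infty\le\kappa^{17}(\kappa^7\delta)^2D^2\le2^{-j}D^2$. The cost bounds follow from \eqref{eq:id}, $a_\infty\ge0$ and $\spn V_\infty\le2\kappa^6D^2$.

(c) By Lemma~\ref{le:tree} and \eqref{eq:calls}, the tree law takes $\lesssim K^t\eps^{-3/2}$ steps. Insert $K=\kappa^c$ and the value of $t$.

(d) Let $2^jM_j$ be the largest number of steps taken by $\mu_j$, and put $\lambda=\log_2(\kappa\Theta)\ge2$. At $\delta=\kappa^{-16}2^{-j/2}$, the parameters \eqref{eq:par} satisfy $T\le(\kappa\Theta(j+1))^c$ and
\[
\lambda\le I\le j/2+c\bigl(\lambda+\log_2(j+1)\bigr).
\]
So the tree law is used only if $j\le c\lambda$, and then part (c) gives $M_j\le\Omega:=(\kappa\Theta)^{c\kappa\ln\kappa}$.

Simulation is used only if $j\ge\lambda$. In that case there are $\lesssim j$ oracle calls. Each draws $N_i\le(\kappa\Theta j)^c2^{j-i}$ samples of level $i$, and each sample takes at most $cT2^i\max_{i'\le i}M_{i'}$ steps. Hence
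\[
M_j\le(\kappa\Theta j)^c\max_{i\le2j/3}M_i .
\]
Write $y=j/\lambda\ge1$. The recursion ends at tree laws after at most $1+\log_{3/2}y$ rounds, and $\log_2(\kappa\Theta j)\le2\lambda+\log_2y$. Therefore
\[
\log_2(M_j/\Omega)\le c\lambda(1+\ln y)^2\le\lambda(\nu y+c_\nu)=\nu j+c_\nu\lambda .
\]
Thus $2^jM_j\le\Omega\,(\kappa\Theta)^{c_\nu}2^{(1+\nu)j}$. Since $2^j\le2/\eps$, the claim follows after enlarging $c_\nu$.
\end{proof}

\subsection{Discussion: Sharpness and Limitations}
The exponent in Theorem~\ref{th:main}(d) is essentially that of estimating one mean, and sampling cannot do better.

\begin{prop}[Lower Bound]
Consider laws that know the disturbance distribution only through $\W$, $\Lambda$ and fresh draws of $w$ and $(\tilde w,s)$. For small $\eps$, such a law needs at least $c/\eps$ draws in the worst case to be $\eps$-accurate for all problems with $n=m=1$, $\kappa=2$ and $\Lambda=6$.
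\end{prop}
\begin{proof}
Take $A=0$, $B=1$, $\U=[-1,1]$, $\X=[-2,2]$, no chance constraint, and the density $(1+\vartheta w)/2$ on $[-1,1]$ with $|\vartheta|\le1/2$. Then $D^2=5$ and $a_\infty(x,u)=(u+\vartheta/6)^2$. Let $\tilde w$ be $1$, $-1$ or uniform on $[-1,1]$, each with probability $1/3$. Let $s=\pm6$ have conditional mean $\frac32(1+\vartheta)$, $-\frac32(1-\vartheta)$ or $-3\vartheta$, respectively. Then \eqref{eq:ibp} holds.

For either kind of draw, the Kullback--Leibler divergence between the parameters $\vartheta$ and $-\vartheta$ is $O(\vartheta^2)$. Choose $\vartheta^2=720\eps$. By Markov's inequality, the sign of an $\eps$-accurate input identifies the sign of $\vartheta$ with probability at least $3/4$. By Pinsker's inequality this takes at least $c/\vartheta^2$ draws.
\end{proof}

The result has four limitations. First, the constants are exponential in $\kappa$, and the general bound of Proposition~\ref{pr:kappa} typically grows with $n$. Second, the disturbance must have a density on all of $\R^n$, which is not required in~\cite{LDTA}. Third, the offline computation of $\X$ is not counted, and the price of a step depends on the number of its facets. Fourth, the numerical constants have not been optimized and rule out real-time use as they stand.

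\section{Examples with a Dimension-Free Condition Bound}\label{sec:ex}
This section gives two classes of plants for which $\kappa$ does not grow with $n$. Assumption~\ref{as:w} is in force throughout.

\subsection{Stable Plants with Input Constraints}
Let $A$ be Schur and let $P=I+A^\top PA$. Suppose that there are no chance constraints, and choose a polytope $\X$ whose interior contains $A\X+B\U+\W$. Then $\U(x)=\U$ and $\Z$ has nonempty interior.

The function $V_t(x)-\frac12x^\top Px$ is concave. This is clear for $t\le1$, and it passes from $t$ to $t+1$ because a minimum over $u\in\U$ of concave functions is concave. A convex function whose curvature is at most $L$ has an $L$-Lipschitz gradient in the interior of its domain, and $g_t$ is continuous on $\Z$. Hence
\[
\kappa=\max\{2,\|[A\ B]\|,\|P\|\}
\]
is a condition bound.

\subsection{Networks with Input and Chance Constraints}
In the second class, every node has a saturating input and upper and lower chance constraints. The intervals need not contain the origin, so the constraints may be active most of the time.

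\begin{prop}[Networks]\label{pr:net}
Let Assumption~\ref{as:x} hold with $B=I$, boxes $\U,\X\subseteq[-b,b]^n$ and a box $\Z$ with nonempty interior. Let the coordinates of $w$ be independent, with densities bounded by $\bar f$. Suppose that all absolute row and column sums of $A$ are at most $a<1$, and that $\sum_j|A_{ij}|\le d\max_j|A_{ij}|$ for every $i$. Then
\[
\kappa=\frac{2+4d\bar f\,\Gamma}{1-a^2},\qquad\Gamma=\frac b{1-a},
\]
is a condition bound.
\end{prop}
\begin{proof}
The projection clips each coordinate to an interval whose ends are $1$-Lipschitz in $[Ax]_i$, so $\kappa_0=2$ satisfies \eqref{eq:k0}. We show that the bounds $\|g_t\|_\infty\le\Gamma$ and $\operatorname{Lip}(g_t)\le\kappa$ pass from $t$ to $t+1$. They hold at $t=0$, hence at $t=1$, on $[0,1]$ by scaling, and then for all $t$.

Let $y=Ax$. The feasible values of $z$ are $\zeta^\tau(y)$, $\tau\in[0,1]^n$, where
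\[
\zeta_i^\tau=(1-\tau_i)\max\{\underline z_i,y_i+\underline u_i\}+\tau_i\min\{\bar z_i,y_i+\bar u_i\}
\]
and the bars denote the ends of the intervals. Each $\zeta^\tau_i$ is piecewise linear in $y_i$, with slope $m_i\in[0,1]$ and two breakpoints $k_{i1},k_{i2}$ that do not depend on $\tau$. We have
\[
V_{t+1}=\tfrac12\|x\|^2+\min_\tau F_\tau,\qquad F_\tau=\tfrac12\|\zeta^\tau-y\|^2+\bar V_t(\zeta^\tau).
\]
Put $u=\zeta^\tau-y$ and, for a direction $e$, put $v=Ae$. The derivative of $F_\tau$ along $e$ is
\[
\sum_i\bigl(m_i[g_t(\zeta^\tau)]_i-(1-m_i)u_i\bigr)v_i .
\]
Each bracket is bounded by $\Gamma$. Coordinate directions give $\|\nabla V_{t+1}\|_\infty\le b+a\Gamma=\Gamma$, which is the first bound.

Between breakpoints, this derivative is $(1+\kappa)\|v\|^2$-Lipschitz. At a breakpoint of $\zeta_i^\tau$ it jumps by at most $2\Gamma|v_i|$. Hence $F_\tau-\Psi$ is concave for every $\tau$, where
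\[
\Psi(x)=\tfrac{1+\kappa}2\|Ax\|^2+2\Gamma\sum_{i,r}\max\{[Ax]_i-k_{ir},0\}.
\]
So $V_{t+1}-\frac12\|x\|^2-\Psi$ is concave, and it remains so after averaging over $w$.

For a nonzero row, the density of $[Aw]_i$ is at most $\bar f/\max_j|A_{ij}|$. By the Cauchy--Schwarz inequality, $v_i^2\le d\max_j|A_{ij}|\sum_j|A_{ij}|e_j^2$. The averaged sum of hinges in $\Psi$ therefore has curvature at most $4\Gamma d\bar fa$. Since $\|A\|\le a$, the convex function $\bar V_{t+1}$ has curvature at most $1+a^2(1+\kappa)+4d\bar f\,\Gamma\le\kappa$. This is the second bound.
\end{proof}

The row condition holds if each node depends on at most $d$ nodes. Suppose in addition that each coordinate density has total variation at most $\Lambda_0$. Choosing a random coordinate in \eqref{eq:ibp} gives $\Lambda\le n\Lambda_0$, and $D^2\le2nb^2$. Fix $a$, $b$, $d$ and $\Lambda_0$. By Theorem~\ref{th:main}, an excess cost of $2b^2\eps$ per node is reached with
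\[
\min\bigl\{(2/\eps)^{O(1)},\ (2n)^{O(1)}\eps^{-1-\nu}\bigr\}
\]
steps per input, where the implied exponents depend only on these four constants and $\nu$. Each projection is a coordinatewise clipping.

\section{Conclusions and Future Work}\label{sec:concl}
Once a first step constraint secures feasibility, the expected cost of future replanning can be evaluated online. For disturbance densities of bounded variation, this gives the optimal average cost on the given polytope to any accuracy, at nearly the Monte Carlo rate. The resulting closed loop is stable even when the constraints remain active. For a fixed condition bound, the dimension enters the step count only through a power of $\Theta$.

It remains open whether that power can be made independent of $\kappa$, whether the rate $\eps^{-1-\nu}$ can be reached with such constants from samples of $w$ alone, and what is possible when the disturbance acts only on a subspace. On the practical side, one level of simulation on top of the nominal scheme of~\cite{LDTA} is a natural candidate for numerical study.

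\end{document}
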